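# A short proof of the formulae for the busy period, the first loss time and the number of customers in $\mathrm{M^{\varkappa}|G^{\delta}|1|B}$ with geometric service batches

Claude

*Autonomous unpublished manuscript*

**Running head:** Busy period, first loss and number of customers: a short proof

**Mathematics subject classification:** 60K25; 60K20; 60G40

**Abstract.** We consider a finite-buffer queue with batch Poisson arrivals, partial rejection, general service times of finite mean and geometrically distributed service batches. Kadankov, Kadankova and Veraverbeke expressed the Laplace transforms of its busy period, first loss time and number of customers through a resolvent sequence. We derive all three formulae, for every initial state, from one balance identity for service completions. The identity is solved by a single division of power series, and no fluctuation theory is used. The stationary distribution and the two-sided exit law of the governing process follow as corollaries.

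## Introduction

A server with a finite buffer raises three basic questions: how long it stays busy, when it first turns a customer away, and how many customers it holds at a given time. We study them for the system $\mathrm{M^{\varkappa}|G^{\delta}|1|B}$. Customers arrive in batches of size $\varkappa$, the part of a batch that does not fit is lost, and each service removes up to $\delta$ customers. Throughout, $\delta$ is geometric and the service time has a finite mean.

The main result of Kadankov, Kadankova and Veraverbeke [9] answers the three questions in closed form (Corollaries 1, 2 and Theorem 6 there). Their proof rests on the fluctuation theory of the governing process, a compound Poisson process minus a compound renewal process. It starts from the root of a characteristic equation and from the one- and two-boundary formulae of [8]. It then finds the joint law of the process and its supremum, the law of the reflected process, and the law of that process killed at a lower level.

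We prove the same formulae without these steps. We count service completions, with discounting, according to the number of customers they leave behind. If generating functions are compared only up to the capacity, the buffer does not enter the equation for this count, and one division solves the equation. The same equation serves all three problems. In each of them a single number remains unknown, and an elementary observation determines it.

The busy period of the finite $\mathrm{M|G|1}$ queue was studied by Harris [7] and Miller [13]. Takagi and LaMaire [16] expressed its transform through power series coefficients. For batch arrivals, the closest alternative to [9] is the potential method of Korolyuk [11]; see [4], [5], and [6] for Markovian arrivals. That method treats each characteristic as a function of the initial state. It sets up an inhomogeneous system by conditioning on the first departure, finds the general solution and fits the boundary conditions. Here the initial state stays fixed and the equation is solved only once. Related scale function methods are developed in [2] for skip-free walks and in [12] for the workload of finite-capacity queues.

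The ingredients of our argument are classical. Generating functions at departure epochs underlie Takács's transient analysis of $\mathrm{M|G|1}$ [14]; see [3] for a martingale treatment. The fact that balance equations below the capacity do not involve the capacity is familiar from the stationary theory; see Keilson [10]. Resolvent sequences go back to Takács [15] and Korolyuk [11], and the ones used here are those of [8], [9]. Our contribution is the derivation; the formulae belong to [8], [9]. We do not revisit the auxiliary results of [9] on one-boundary problems, non-geometric $\delta$ and Wiener limits, none of which is needed here.

Section 1 describes the system and the resolvent sequence. Section 2 proves the balance identity and reads off the two-sided exit law. Section 3 treats the busy period, the first loss and the number of customers. The only queueing or renewal result that we quote is the limit theorem for regenerative processes, and it serves only for the existence of the stationary limit.

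## 1 Preliminaries and definitions

Fix $B\in\mathbb Z^+=\{0,1,\dots\}$, $\mu>0$ and $\lambda\in[0,1)$. Batches arrive at the epochs of a Poisson process of rate $\mu$, with sizes distributed as $\varkappa\in\mathbb N$. Let $N(t)$ be the number of customers arriving in $(0,t]$, admitted or not. The system holds at most $B+1$ customers, and any excess is lost.

While the system is not empty, the server performs consecutive services with durations distributed as $\eta\in(0,\infty)$, where $\mathbf E\eta<\infty$. At each completion a new copy of $\delta$ is drawn, with
$$\mathbf P[\delta=i]=(1-\lambda)\lambda^{i-1},\qquad i\in\mathbb N .$$
If $j$ customers are present, $\min\{j,\delta\}$ of them leave. All these variables are independent, so almost surely no arrival coincides with a completion.

Let $d(t)$ be the right-continuous number of customers. Let $b=\inf\{t\ge0:d(t)=0\}$, and let $l$ be the time of the first loss. We write $\nu_s$ for an independent exponential time of rate $s>0$.

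In the initial state $(r,x)$ there are $r\in\{1,\dots,B+1\}$ customers and the current service has age $x\ge0$, where $\mathbf P[\eta>x]>0$. Its remaining duration $\eta_x$ has the law of $\eta-x$ given $\eta>x$. We add one more label, $x=*$, and put
$$\eta_*=0 .$$
In the state $(1,*)$ the only customer leaves at time $0$, so **the state $(1,*)$ is the empty system**. An *initial state* below is either some $(r,x)$ with $x\ge0$, or $(1,*)$.

For $s\ge0$ and $|\theta|<1$ put
$$f_x(s)=\mathbf Ee^{-s\eta_x},\qquad f=f_0,\qquad a=\mathbf E\theta^{\varkappa},\qquad \psi=s+\mu(1-a),\qquad \varphi_x=f_x(\psi).$$
Since $\mathbf E[e^{-st}\theta^{N(t)}]=e^{-t\psi}$, we have
$$\mathbf E\big[e^{-s\eta_x}\theta^{N(\eta_x)}\big]=\varphi_x,\qquad \mathbf E\int_0^{\eta_x}e^{-st}\theta^{N(t)}\,dt=\frac{1-\varphi_x}{\psi}. \tag{1}$$

The function $\Delta=\lambda-\theta+(1-\lambda)\varphi_0$ is positive at $\theta=0$. Define $Q_k^s(x)$ and $H_k^s(x)$ as the coefficients of $\theta^k$ in
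$$\mathbb Q_x=\frac{(1-\lambda)\varphi_x}{\Delta},\qquad \mathbb H_x=\frac1\psi\Big(\frac1{1-\theta}-\frac{\mathbb Q_x}{1-\lambda}\Big), \tag{2}$$
and put
$$S_k^s(x)=\sum_{i=0}^kQ_i^s(x),\qquad A_k^s(x)=sH_k^s(x).$$
For $x\ge0$, $Q_k^s(x)$ is the *resolvent sequence* of [9], and $A_k^s(x)$ is the quantity denoted there by $A_x^k(s)$.

All these sequences vanish for $k<0$. We omit the argument $x$ when $x=0$, and the superscript $s$ when $s=0$. Each term is continuous in $s\ge0$, being a polynomial in $s$, $1/\Delta(0)$, $1/(s+\mu)$ and finitely many coefficients of $\varphi_x$ and $\varphi_0$.

The formulae of [9] contain averages over $\delta$. The next lemma shows that these are just the values at $x=*$.

**Lemma 1.** *Let $s\ge0$ and $k\in\mathbb Z^+$. Then*

(i) *each of the pairs $(U_k,W_k)$ given by*
$$\big(Q_k^s-\mathbf I\{k=0\},\,Q_k^s(*)\big),\qquad \big(S_k^s-1,\,S_k^s(*)\big),\qquad \big(H_k^s,\,H_k^s(*)\big)$$
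*satisfies*
$$(1-\lambda)U_k=W_{k-1}-\lambda W_k, \tag{3}$$
*and, with absolutely convergent expectations,*
$$\mathbf EQ^s_{\delta+k}=Q_k^s(*),\qquad \mathbf ES^s_{\delta+k-1}=1+S^s_{k-1}(*),\qquad \mathbf EH^s_{\delta+k}=H_k^s(*); \tag{4}$$

(ii) *$Q_k^s(*)>0$, and $Q_i^s<Q_k^s(*)$ for all $i\le k$.*

*Proof.* By (2), $(1-\lambda)(\mathbb Q_0-1)=(\theta-\lambda)\mathbb Q_*$. This is (3) for the first pair, and division by $1-\theta$ gives it for the second. For the third,
$$(1-\lambda)\psi\mathbb H_0=\frac{\theta-\lambda}{1-\theta}-(\mathbb Q_0-1)=(\theta-\lambda)\psi\mathbb H_* .$$

Next write $\Delta=(1-\theta)(1-h)$, where $h=(1-\lambda)(1-\varphi_0)/(1-\theta)$. The coefficients of $h$ are
$$(1-\lambda)\big(1-\mathbf E[e^{-s\eta};N(\eta)\le k]\big)\ge0,$$
and $h(\lambda)=1-\varphi_0(\lambda)<1$. So $\Delta$ has no zero in $|\theta|\le\lambda$, and the series (2) have radius of convergence greater than $\lambda$. The following sum therefore converges absolutely and telescopes:
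$$\mathbf EU_{\delta+k-1}=\sum_{i\ge0}\lambda^i\,(W_{k+i-1}-\lambda W_{k+i})=W_{k-1}.$$
This proves (4).

Finally, $\mathbb Q_*=\frac{1-\lambda}{1-\theta}\sum_{i\ge0}h^i$ has positive non-decreasing coefficients. As $\mathbb Q_0=\varphi_0\mathbb Q_*$, for $i\le k$ we get $Q_i^s\le\mathbf P[N(\eta)\le k]\,Q_k^s(*)<Q_k^s(*)$. ∎

## 2 The balance identity and the two-sided problem

We observe the system up to a time $T$, which is one of $b$, $\infty$, $l$, $\min\{b,l\}$. Put $m=B$ in the first two cases and $m=B+1$ in the last two.

Fix $s>0$. The *weight* of a random set of epochs is $\mathbf E\sum e^{-st}$, the sum being taken over its epochs $t\le T$. Introduce

- $v$, the weight of the completions that empty the system;
- $w$, the weight of the arrivals that find the system empty;
- $n_j$, the weight of the completions that leave exactly $j\ge1$ customers.

These numbers are finite: all completions together have weight at most $\sum_{i\ge0} f(s)^i$, and all arrivals at most $\mu/s$. Every completion removes a customer, so $n_{B+1}=0$. We write $n=n(\theta)=\sum_{j=1}^Bn_j\theta^j$.

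**Theorem 1.** *For every initial state $(r,x)$, each of the four times $T$ and $1\le u\le m$,*
$$n_u=v\,Q^s_{u-1}(*)-Q^s_{u-r}(x)-w\,\mathbf EQ^s_{u-\varkappa}, \tag{5}$$
$$\mathbf P[1\le d(\nu_s)\le u,\ \nu_s<T]=A^s_{u-r}(x)+w\,\mathbf EA^s_{u-\varkappa}-v\,A^s_{u-1}(*). \tag{6}$$

*Proof.* Write $\equiv$ when two power series have the same coefficients of $\theta^0,\dots,\theta^m$. This relation is preserved under multiplication by any power series. Let $M_j$ be the weight of the completions that find $j$ customers, and put
$$M=\sum_{j=1}^{B+1}M_j\theta^j,\qquad P=\mathbf E\big[\theta^{d(\nu_s)};\ d(\nu_s)\ge1,\ \nu_s<T\big].$$

*How services begin.* A service that begins at an epoch $\sigma\le T$ is of one of three kinds. It is the initial service, or it is started by a batch $\varkappa$ entering an empty system, or it follows a completion that leaves $j\ge1$ customers. Give it the initial count $i=r$, $\varkappa$ or $j$, respectively. The expected sum of $e^{-s\sigma}\theta^i$ over the services of the last two kinds is $wa+n$.

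During the service let $c(t)=i+N(t)-N(\sigma)$, so that $d(t)=\min\{c(t),B+1\}$. For $1\le j\le m$,
$$c(t)=j\quad\Longleftrightarrow\quad d(t)=j\ \text{ and }\ t<T .$$
Indeed, if $T$ is $b$ or $\infty$, the service ends no later than $T$, and truncation at $B+1$ does not affect the values $j\le B$. In the other two cases, $t<T$ holds exactly as long as $c(t)\le B+1$. In the same way, at the final epoch $t$ of the service, $c(t)=j$ means that $t\le T$ and the completion finds $j$ customers.

The duration of a service and the arrivals after $\sigma$ are independent of the history up to $\sigma$. Applying (1) to each service and summing, we obtain
$$M\equiv\theta^r\varphi_x+(wa+n)\varphi_0, \tag{7}$$
$$\frac{\psi}{s}\,P\equiv\theta^r(1-\varphi_x)+(wa+n)(1-\varphi_0)\equiv\theta^r+wa+n-M . \tag{8}$$

*How services end.* Whether a completion occurs by time $T$ is decided before its $\delta$ is drawn. A completion that finds $j$ customers empties the system with probability $\lambda^{j-1}$, and leaves $j-i\ge1$ customers with probability $(1-\lambda)\lambda^{i-1}$. Multiply the identity
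$$\theta^j=\lambda^{j-1}\theta+(\theta-\lambda)\sum_{i=1}^{j-1}\lambda^{i-1}\theta^{j-i}$$
by $M_j$ and sum over $j$. This gives
$$M=v\theta+\frac{\theta-\lambda}{1-\lambda}\,n . \tag{9}$$

*Solution.* Comparing (7) with (9) yields $\Delta n\equiv(1-\lambda)(v\theta-\theta^r\varphi_x-wa\varphi_0)$. Divide by $\Delta$ and recall that $\varphi_*=1$:
$$n\equiv v\theta\,\mathbb Q_*-\theta^r\mathbb Q_x-wa\,\mathbb Q_0 . \tag{10}$$
This is (5). Substituting first (9) and then (10) into (8), we find
$$\frac{P}{1-\theta}\equiv\frac s\psi\Big(\frac{\theta^r+wa-v\theta}{1-\theta}+\frac n{1-\lambda}\Big)\equiv s\big(\theta^r\mathbb H_x+wa\,\mathbb H_0-v\theta\,\mathbb H_*\big),$$
which is (6). ∎

As a first consequence we solve the two-sided exit problem, whose solution [9] takes from [8]. It is not used in Section 3.

Let $x\ge0$ and $k=B+1-r$. Let $D_x(t)$ be $N(t)$ minus the sum of the variables $\delta$ drawn up to time $t$ by a server that never stops. The process $r+D_x(t)$ agrees with $d(t)$ until it leaves $[1,B+1]$, which happens at $\chi=\min\{b,l\}$. Let $\Gamma\in\mathbb N$ be its distance from the interval at time $\chi$, and let $L$ be the age of the service at that time. Put
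$$g_k^i(y)=\mu\sum_{j=0}^k\mathbf P[N(y)=j]\,\mathbf P[\varkappa=k-j+i].$$
This is the density for $N$ to first exceed $k$ at time $y$, with overshoot $i$.

**Corollary 1.** *Let $s>0$, $i\in\mathbb N$ and $V=Q_k^s(x)/\mathbf EQ^s_{\delta+B}$. Then*

(i) $\mathbf E[e^{-s\chi};\Gamma=i,\ b<l]=V(1-\lambda)\lambda^{i-1}$;

(ii) $\mathbf E[e^{-s\chi};\ l<b]=1-A_k^s(x)-V\,(1-\mathbf EA^s_{\delta+B})$;

(iii) *the measure $\mathbf E[e^{-s\chi};L\in dy,\ \Gamma=i,\ l<b]$ has the density*
$$\mathbf I\{y>x\}\,e^{-s(y-x)}\,\mathbf P[\eta_x>y-x]\,g_k^i(y-x)+e^{-sy}\,\mathbf P[\eta>y]\sum_{j=1}^B\big(VQ^s_{j-1}(*)-Q^s_{j-r}(x)\big)\,g^i_{B+1-j}(y).$$

*Proof.* Take $T=\chi$. Then $w=0$ and $v=\mathbf E[e^{-s\chi};b<l]$. Since $n_{B+1}=0$, formulae (5) and (4) give $v=V$. The lack of memory of $\delta$ now gives (i). For $u=B+1$ the left side of (6) is $1-\mathbf Ee^{-s\chi}$, and (ii) follows.

For (iii), split according to the service during which the exit occurs. The initial service gives the first term. The starting epochs of the later services that begin with $j$ customers have weight $n_j$, and (5) gives the sum. ∎

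## 3 Applications to the $\mathrm{M^{\varkappa}|G^{\delta}|1|B}$ system

Under the assumptions of Section 1, we now take $T=b$, $T=l$ and $T=\infty$ in turn. Theorems 2, 3, 4 and Corollary 2 below are, respectively, Corollary 1, Corollary 2, Theorem 6 and Corollary 3 of [9].

### 3.1 The busy period

**Theorem 2.** *For every initial state $(r,x)$ and $s>0$, the transform $b_r^s(x)=\mathbf Ee^{-sb}$ equals*
$$b_r^s(x)=\frac{f_x(s)+(1-f(s))\,S^s_{B-r}(x)}{f(s)+(1-f(s))\,\mathbf ES^s_{\delta+B-1}} . \tag{11}$$
*The busy period is almost surely finite, and*
$$\mathbf Eb=\mathbf E\eta_x-\mathbf E\eta+\mathbf E\eta\,\big[\mathbf ES_{\delta+B-1}-S_{B-r}(x)\big]<\infty . \tag{12}$$

*Proof.* Take $T=b$, so that $w=0$ and $v=b_r^s(x)$. Compute the weight of all completions in two ways: by what they leave behind, and by how their services began. This gives
$$v+n(1)=f_x(s)+n(1)f(s).$$
Summing (5) over $1\le u\le B$ gives $n(1)=vS^s_{B-1}(*)-S^s_{B-r}(x)$. Hence
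$$v=\frac{f_x(s)+(1-f(s))S^s_{B-r}(x)}{1+(1-f(s))S^s_{B-1}(*)},$$
where the denominator is at least $1$ by Lemma 1(ii). By (4) this is (11).

As $s\downarrow0$, the ratio $(1-v)/s=\int_0^\infty e^{-st}\mathbf P[b>t]\,dt$ tends to $\mathbf Eb$. By the last display its limit is $\mathbf E\eta_x+\mathbf E\eta\,[S_{B-1}(*)-S_{B-r}(x)]$, which is (12). ∎

**Remark 1.** Before time $b$, the process $d(t)$ is $r+D_x(t)$ reflected at $B+1$. Formula (6) gives the law of this killed reflected process (Theorem 5(i) of [9]):
$$\mathbf P[d(\nu_s)\le u,\ \nu_s<b]=A^s_{u-r}(x)-b_r^s(x)\,\mathbf EA^s_{\delta+u-1},\qquad 1\le u\le B .$$

### 3.2 Time of the first loss

Let $T=l$ or $T=\infty$, and put $p=v/(s+\mu)$. Every idle period begins with a completion that empties the system; by our convention this includes the initial idle period of an empty system. An idle period lasts an independent exponential time of rate $\mu$, and no loss occurs before its end. Therefore
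$$w=\mu p,\qquad \mathbf P[d(\nu_s)=0,\ \nu_s<T]=sp . \tag{13}$$
Thus (6) becomes
$$\mathbf P[1\le d(\nu_s)\le u,\ \nu_s<T]=A^s_{u-r}(x)+p\,C_u^s,\qquad C_u^s:=\mu\,\mathbf EA^s_{u-\varkappa}-(s+\mu)A^s_{u-1}(*). \tag{14}$$
Only $p$ remains to be found.

**Theorem 3.** *For every initial state $(r,x)$ and $s>0$, with $k=B+1-r$,*
$$\mathbf Ee^{-sl}=1-A_k^s(x)+Q_k^s(x)\,\frac{(s+\mu)\,\mathbf EA^s_{\delta+B}-\mu\,\mathbf EA^s_{B+1-\varkappa}-s}{(s+\mu)\,\mathbf EQ^s_{\delta+B}-\mu\,\mathbf EQ^s_{B+1-\varkappa}} . \tag{15}$$
*For the empty system, $A_k^s(x)=\mathbf EA^s_{\delta+B}$ and $Q_k^s(x)=\mathbf EQ^s_{\delta+B}$. In all cases $\mathbf El<\infty$, so $l$ is almost surely finite.*

*Proof.* Take $T=l$ and $u=B+1$. Since $n_{B+1}=0$, formulae (5) and (13) give
$$p=\frac{Q_k^s(x)}{(s+\mu)Q_B^s(*)-\mu\,\mathbf EQ^s_{B+1-\varkappa}} .$$
By Lemma 1(ii) the denominator is positive for all $s\ge0$. Adding the probabilities in (13) and (14), we get
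$$1-\mathbf Ee^{-sl}=\mathbf P[\nu_s<l]=A_k^s(x)+p\,(s+C^s_{B+1}).$$
By (4) this is (15). Since $A=sH$, the right side divided by $s$ has a finite limit as $s\downarrow0$, and that limit is $\mathbf El$. ∎

### 3.3 The number of customers

Let $\tilde b(s)=\mathbf E\,b^s_{\min\{\varkappa,B+1\}}(0)$. This is the transform of a busy period started by an arrival, and it is known from (11).

**Theorem 4.** *For every initial state $(r,x)$, $s>0$ and $1\le u\le B$,*
$$\begin{aligned}
\mathbf P[d(\nu_s)=0]&=1-\mathbf P[1\le d(\nu_s)\le B+1]=\frac{s\,b_r^s(x)}{s+\mu-\mu\tilde b(s)},\\[4pt]
\mathbf P[1\le d(\nu_s)\le u]&=A^s_{u-r}(x)+\frac{b_r^s(x)\,C_u^s}{s+\mu-\mu\tilde b(s)},
\end{aligned}\tag{16}$$
*where*
$$C_u^s=\frac{sQ_u^s}{1-\lambda}-s+\lambda(s+\mu)\big(A_u^s-\mathbf EA^s_{\delta+u}\big). \tag{17}$$
*For the empty system, $b_r^s(x)=1$ and $A^s_{u-r}(x)=\mathbf EA^s_{\delta+u-1}$.*

*Proof.* Take $T=\infty$. The system first empties at time $b$. It empties again after each of a sequence of independent cycles, which consist of an idle and a busy period. Hence
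$$v=b_r^s(x)\sum_{i\ge0}\Big(\frac{\mu\tilde b(s)}{s+\mu}\Big)^i,\qquad p=\frac{b_r^s(x)}{s+\mu-\mu\tilde b(s)},$$
and (13), (14) give (16).

It remains to put $C_u^s$ in the form (17). From $\mu a=s+\mu-\psi$ and (2),
$$\mu\,\mathbf EA^s_{u-\varkappa}=(s+\mu)A_u^s-s+\frac{sQ_u^s}{1-\lambda}.$$
From (3) and (4), $A^s_{u-1}(*)=(1-\lambda)A_u^s+\lambda\,\mathbf EA^s_{\delta+u}$. Inserting both into the definition of $C_u^s$ gives (17) for every $u\in\mathbb Z^+$. ∎

**Remark 2.** In [9] the quantity $q^s_{r,x}(u)$, $u\ge1$, is introduced as $\mathbf P[d(\nu_s)\le u]$. The formulae given there are those of $\mathbf P[1\le d(\nu_s)\le u]$, as their value at $u=B+1$ shows. We have stated the theorem accordingly.

**Corollary 2.** *The limits $\pi_u=\lim_{t\to\infty}\mathbf P[d(t)=u]$ exist and do not depend on the initial state. They are*
$$\pi_0=\Big[1+\mu\mathbf E\eta\Big(\frac{\lambda}{1-\lambda}\,\mathbf EQ_{\delta+B}+\sum_{i=0}^B\mathbf P[\varkappa>i]\,Q_{B-i}\Big)\Big]^{-1},$$
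$$\pi_u=\pi_0(c_u-c_{u-1})\quad(1\le u\le B),\qquad \pi_{B+1}=1-\pi_0(1+c_B),$$
*where $c_0=0$ and $c_u=\dfrac{Q_u}{1-\lambda}-1+\lambda\mu\,(H_u-\mathbf EH_{\delta+u})$ for $u\ge1$.*

*Proof.* We use the following theorem [1, Theorem VI.1.2]. A right-continuous regenerative process on a metric space converges in distribution as $t\to\infty$, provided its delay is almost surely finite and its cycle length is non-lattice with finite mean.

The process $d(t)$ regenerates whenever the system empties. Its cycle length has a density, because the idle period is exponential. The delay and the cycle length have finite means by (12). So the limits $\pi_u$ exist, and they equal $\lim_{s\downarrow0}\mathbf P[d(\nu_s)=u]$.

Let $\beta$ be the mean of a busy period started by an arrival. As $s\downarrow0$ we have $A^s_{u-r}(x)\to0$ and, by (17) and (4), $C_u^s/s\to c_u$. So (16) gives
$$\pi_0=\frac1{1+\mu\beta},\qquad \pi_1+\dots+\pi_u=\pi_0c_u\quad(1\le u\le B).$$
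By (12) and (4), $\beta=\mathbf E\eta\,[1+S_{B-1}(*)-\mathbf ES_{B-\varkappa}]$. The stated form of $\pi_0$ now follows from (4) and the identities
$$\mathbf ES_{B-\varkappa}=S_B-\sum_{i=0}^B\mathbf P[\varkappa>i]\,Q_{B-i},\qquad 1+S_{B-1}(*)-S_B=\frac{\lambda}{1-\lambda}\,Q_B(*).$$
The first is a change in the order of summation. The second is (3) for the second pair, with $k=B$. ∎

### 3.4 The $\mathrm{M^{\varkappa}|G|1|B}$ system

Service of one customer at a time is the case $\lambda=0$, which all the proofs above include. Then $\delta=1$, $Q_0^s=1$, and (17) reduces to $C_u^s=s(Q_u^s-1)$. Substitution in Theorems 2–4 and Corollary 2 gives the following.

**Corollary 3.** *Let $\lambda=0$. For every initial state $(r,x)$, $s>0$, $k=B+1-r$ and $1\le u\le B$,*
$$b_r^s(x)=\frac{f_x(s)+(1-f(s))S^s_{B-r}(x)}{f(s)+(1-f(s))S_B^s},\qquad \mathbf Ee^{-sl}=1-A_k^s(x)-\frac{s\,Q_k^s(x)\,Q^s_{B+1}}{(s+\mu)Q^s_{B+1}-\mu\,\mathbf EQ^s_{B+1-\varkappa}},$$
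$$\mathbf P[d(\nu_s)\le u]=A^s_{u-r}(x)+\frac{s\,b_r^s(x)\,Q_u^s}{s+\mu-\mu\tilde b(s)},$$
$$\pi_0=\Big[1+\mu\mathbf E\eta\sum_{i=0}^B\mathbf P[\varkappa>i]\,Q_{B-i}\Big]^{-1},\qquad \pi_u=\pi_0(Q_u-Q_{u-1}),\qquad \pi_{B+1}=1-\pi_0Q_B .$$

## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[2] F. Avram and M. Vidmar, First passage problems for upwards skip-free random walks via the $\Phi,W,Z$ paradigm, arXiv:1708.06080.

[3] F. Baccelli and A. M. Makowski, Dynamic, transient and stationary behavior of the M/GI/1 queue via martingales, *Ann. Probab.* 17 (1989), 1691–1699.

[4] N. S. Bratiichuk, Exact formulas for $E^{\theta}/G/1/N$-type queuing systems, *Ukr. Mat. Zh.* 52 (2000), no. 8.

[5] A. M. Bratiychuk, Rate of convergence to ergodic distribution for queue length in systems of the type $M^{\theta}/G/1/N$, *Ukr. Mat. Zh.* 59 (2007), no. 9.

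[6] A. Chydzinski, A unified method of analysis for queues with Markovian arrivals, *Math. Probl. Eng.* 2012, Article ID 831956.

[7] T. J. Harris, The remaining busy period of a finite queue, *Oper. Res.* 19 (1971), 219–223.

[8] V. Kadankov and T. Kadankova, A two-sided exit problem for a difference of a compound Poisson process and a compound renewal process with a discrete phase space, *Stoch. Models* 24 (2008), 152–172.

[9] V. Kadankov, T. Kadankova and N. Veraverbeke, Busy period, time of the first loss of a customer and the number of customers in $\mathrm{M^{\varkappa}|G^{\delta}|1|B}$, arXiv:1103.4064.

[10] J. Keilson, The ergodic queue length distribution for queueing systems with finite capacity, *J. Roy. Statist. Soc. Ser. B* 28 (1966), 190–201.

[11] V. S. Korolyuk, *Boundary-Value Problems for Compound Poisson Processes* (in Russian), Naukova Dumka, Kiev, 1975.

[12] M. Mandjes, D. Rutgers and W. Scheinhardt, Exact analysis of transient behavior of finite-capacity MAP-driven queues, arXiv:2602.09676.

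[13] L. W. Miller, A note on the busy period of an M/G/1 finite queue, *Oper. Res.* 23 (1975), 1179–1182.

[14] L. Takács, *Introduction to the Theory of Queues*, Oxford University Press, New York, 1962.

[15] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, New York, 1967.

[16] H. Takagi and R. O. LaMaire, On the busy period of an M/G/1/K queue, *Oper. Res.* 42 (1994), 192–193.
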